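\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Stochastic Robin problems on nonsmooth domains]{Null controllability for stochastic parabolic equations with Robin boundary conditions on convex, Lipschitz polyhedral and $C^1$ domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove null controllability for linear stochastic parabolic equations with Robin boundary conditions, with two controls in the forward case and one in the backward case. The domain is bounded, and its boundary is locally the graph of a difference of convex functions composed with a $C^1$ map. This covers all bounded convex domains, Lipschitz polyhedra and $C^1$ domains, in every dimension and with no restriction on the angles. The principal coefficients are random and Lipschitz in time and space, and the other coefficients are only bounded. The control cost is exponential in the first power of the sup norm of the Robin coefficient, and this power is optimal. The theorems of Boulite, Elgrou and Maniar require a $C^2$ boundary and involve the second power. The main tool is a Liouville theorem for the Neumann heat equation, which is proved together with a boundary Carleman estimate by induction on the codimension of the boundary singularities.
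\end{abstract}
\maketitle
\noindent\textit{Keywords:} Null controllability, stochastic parabolic equations, Robin conditions, nonsmooth domains, Carleman estimates.

\section{Introduction and main results}

Fix $T>0$ and a complete probability space $(\Omega,\F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\F_t\}$. For a Banach space $\mathcal X$, we write $L^q_\F(0,T;\mathcal X)$ for the progressively measurable elements of $L^q(\Omega\times(0,T);\mathcal X)$, and $L^2_{\F_t}(\Omega;\mathcal X)$ for the $\F_t$-measurable elements of $L^2(\Omega;\mathcal X)$. The essential supremum in all variables is $|\cdot|_\infty$, the $L^2$ norm is $\|\cdot\|$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

Let $G\subset\R^N$, $N\ge1$, be bounded, open and connected, with boundary $\Gamma$, and let $G_0\Subset G$ be open and nonempty. Set $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. We make two assumptions.
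\begin{itemize}
\item[(G)] Near each point of $\Gamma$, in suitable Cartesian coordinates $(\bar x,x_N)$, the set $G$ coincides with $\{x_N>f(\bar x)\}$, where
\[
f=(g_1-g_2)\circ\Xi,\qquad \Xi\in C^1(\R^{N-1};\R^m),\qquad g_1,g_2:\R^m\to\R\ \text{convex},
\]
for some $m\ge1$.
\item[(A)] The matrix $\A(\omega,t,x)$ is adapted and symmetric, and $\A\ge c_0\,\mathrm{Id}$ with $c_0>0$. It is bounded and Lipschitz in $(t,x)\in\overline Q$, uniformly in $\omega$.
\end{itemize}
The functions $f$ in (G) are locally Lipschitz, and their class is stable under sums, maxima and minima. It contains the $C^1$, the convex, the concave and the continuous piecewise affine functions. Thus (G) holds for $C^1$ domains, convex domains and Lipschitz polyhedra. It also holds for curved polyhedra whose local graphs are max--min combinations of finitely many $C^1$ functions.

The letters $C,c$ denote positive constants. In the results about $G$, unless stated otherwise, they depend only on $G$, $G_0$ and the bounds in (A).

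We first consider the forward equation
\begin{equation}\label{fw}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\one_{G_0}u)\,dt+(a_2y+B_2\cdot\nabla y+v)\,dW&\text{in }Q,\\
\partial^\A_\nu y+\beta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
Here $\partial_\nu^\A y=\A\nabla y\cdot\nu$, where $\nu$ is the outer normal. The scalar fields $a_1,a_2,\beta$ and the vector fields $B_1,B_2$ are bounded and progressively measurable.

\begin{thm}\label{T1}
Assume \textup{(G)} and \textup{(A)}. For every $y_0\in L^2(G)$ there are controls
\[
(u,v)\in L^2_\F(0,T;L^2(G_0))\times L^2_\F(0,T;L^2(G))
\]
for which \eqref{fw} has a weak solution with $y(T)=0$ almost surely. They satisfy
\begin{equation}\label{cost1}
\E\int_0^T\|u\|^2dt\le e^{CK}\|y_0\|^2,\qquad
\E\int_0^T\|v\|^2dt\le\big(1+|a_2|_\infty^2+|B_2|_\infty^2\big)e^{CK}\|y_0\|^2,
\end{equation}
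where
\[
K=1+\frac1T+|a_1|_\infty^{2/3}+|B_1|_\infty^2+|\beta|_\infty .
\]
\end{thm}

Next, with $B$ bounded and progressively measurable, consider the backward equation
\begin{equation}\label{bw}
\begin{cases}
dy+\nabla\cdot(\A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\one_{G_0}u)\,dt+Y\,dW&\text{in }Q,\\
\partial^\A_\nu y+\beta y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }G.
\end{cases}
\end{equation}

\begin{thm}\label{T2}
Assume \textup{(G)} and \textup{(A)}. For every $y_T\in L^2_{\F_T}(\Omega;L^2(G))$ there is $u\in L^2_\F(0,T;L^2(G_0))$ such that the solution of \eqref{bw} has $y(0)=0$, and
\[
\E\int_0^T\|u\|^2dt\le e^{CM}\,\E\|y_T\|^2,\qquad
M=1+\frac1T+|a_1|_\infty^{2/3}+|a_2|_\infty^2+|B|_\infty^2+|\beta|_\infty .
\]
\end{thm}

The power of $|\beta|_\infty$ cannot be lowered in either theorem, on any domain.

\begin{prop}\label{opt}
Assume \textup{(G)}. Let $\A=\mathrm{Id}$ and $\beta\equiv-b$, and let the other coefficients vanish. For $b\ge C$ and every $T>0$, each of \eqref{fw} and \eqref{bw} has a deterministic datum of norm one all of whose null controls satisfy $\E\int_0^T\|u\|^2dt\ge e^{cb}$.
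\end{prop}

\begin{rmk}
Boulite, Elgrou and Maniar \cite[Theorems 1.1 and 1.2]{BEM} obtain these controllability properties when $\Gamma$ is $C^2$. Their exponents contain $(1+T)|\beta|_\infty^2$, and their bounds follow from ours. The terms proportional to $T$ disappear simply because we control on a short interval. The substantial changes are the class of domains and the power of $|\beta|_\infty$.
\end{rmk}

\begin{rmk}
Solutions of \eqref{fw} are unique under the parabolicity condition $2\A-B_2\otimes B_2\ge c\,\mathrm{Id}$. The construction in Theorem \ref{T1} does not use it. We make no claim for Lipschitz domains outside the class (G). The constant $C$ comes from compactness arguments and is not explicit.
\end{rmk}

The control of stochastic parabolic equations by Carleman estimates was developed for Dirichlet conditions in \cite{BRT,TZ,Liu}; see also \cite{LZ}. For Robin conditions, the deterministic theory is in \cite{FI,FGGP}. Yan \cite{Yan} treated stochastic equations with zero order terms, and \cite{BEM} added the first order terms. In all these works the boundary is at least $C^2$. Recent results clarify the role of $v$. It can be dropped for spatially analytic noise coefficients on the torus \cite{LW1}, but not for general smooth ones \cite{HL}. When it is present, samplewise controls can be made adapted by conditioning \cite{LW2}.

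On nonsmooth domains, the closest work we know is that of Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ}. They control the deterministic heat equation with Dirichlet conditions on locally star-shaped Lipschitz domains, which include convex, polyhedral and $C^1$ domains. Their proof uses the sign of a Rellich boundary term, and this sign is lost for Neumann and Robin conditions. Burq and Moyano \cite{BM} treat Neumann conditions for $W^{2,\infty}$ boundaries. Both approaches are spectral and concern time-independent operators. To our knowledge, Theorems \ref{T1} and \ref{T2} are new even for deterministic time-dependent coefficients.

We now state our Carleman estimate. Fix a nonempty open set $G_1\Subset G_0$. Given $\ell,\lambda\ge1$, let $I=(t_0,t_0+2\ell/\lambda)\subset(0,T)$. Denote its midpoint by $\bar t$ and its middle half by $I'$, and put
\[
\mathcal R=(I'\times G_1)\cup\big((I\setminus I')\times G\big).
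\]
For square integrable, progressively measurable $F_1,F_2,F_3,F$, consider
\begin{equation}\label{gen}
\begin{cases}
dz-\nabla\cdot(\A\nabla z)\,dt=(F_1+\nabla\cdot F)\,dt+F_2\,dW&\text{in }I\times G,\\
\partial_\nu^\A z+F\cdot\nu=F_3&\text{on }I\times\Gamma,
\end{cases}
\end{equation}
with $z(t_0)\in L^2_{\F_{t_0}}(\Omega;L^2(G))$.

\begin{thm}\label{T3}
Assume \textup{(G)} and \textup{(A)}. There are $\ell_0\ge1$ and finitely many positive functions $\phi_i\in C^\infty(\overline G)$ with the following property. For each $\ell\ge\ell_0$ there is $C$, depending also on $\ell$ and $G_1$, such that for $\lambda\ge C$ and every $I$ as above one can choose an $\F_{t_0}$-measurable index $\iota$ for which
\[
\theta=\exp\big(\lambda\phi_\iota(x)-\ell^{-3/2}\lambda^3(t-\bar t)^2\big)
\]
and every weak solution of \eqref{gen} satisfy
\begin{equation}\label{carl}
\begin{aligned}
&\E\int_{I\times G}\theta^2(\lambda^3z^2+\lambda|\nabla z|^2)+\lambda^3\,\E\int_{I\times\Gamma}\theta^2z^2
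\le C\,\E\int_{\mathcal R}\theta^2(\lambda^4z^2+\lambda^2|\nabla z|^2)\\
&\qquad+C\,\E\int_{I\times G}\theta^2\big(F_1^2+\lambda^2|F|^2+\lambda^2F_2^2\big)+C\lambda\,\E\int_{I\times\Gamma}\theta^2F_3^2 .
\end{aligned}
\end{equation}
\end{thm}

The trace of $z$ carries $\lambda^3$, as in the microlocal estimates for smooth elliptic problems \cite{BLR}, whereas it carries $\lambda^2$ in \cite{BEM}. This accounts for the first power of $|\beta|_\infty$.

We do not compute boundary terms in the proof of \eqref{carl}. Instead, we remove a layer of width comparable to $1/\lambda$ and control the solution in that layer by blow-up. Call $\gamma:\R^d\to\R$ a \emph{model function} if it is the difference of two globally Lipschitz convex functions. It has \emph{rank at most $n$} if it is invariant under translation by a subspace of codimension at most $n$. The blow-up limits are excluded by the next result.

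\begin{thm}\label{T4}
Let $\gamma$ be a model function on $\R^d$, let $D=\{\gamma>0\}$, and let $\mathbf p\in\R^d$ satisfy $\mathbf p\cdot\nabla\gamma\ge c>0$ a.e. Let $E\in\R$, and let $z$ be a weak solution of
\[
z_t-\Delta z=Ez\quad\text{in }\R\times D,\qquad\partial_\nu z=0\quad\text{on }\R\times\partial D.
\]
If $\int_{\R\times D}\langle(t,x)\rangle^{-m}e^{2\mathbf p\cdot x}(z^2+|\nabla z|^2)<\infty$ for some $m\ge0$, then $z=0$.
\end{thm}

We write $(L_n)$ for this statement restricted to rank at most $n$, with $d$ arbitrary. The boundary condition is essential, as the caloric function $e^{-x_1}\cos(x_1-2t)$ shows. The half-space case $(L_1)$ is a Lopatinskii condition for the conjugated operator, of the kind used in \cite{BLR}. We show that $(L_{n-1})$ gives a Carleman estimate far from the edge of a model domain of rank $n$, and that this estimate gives $(L_n)$.

Several ideas are borrowed. The induction is a dimension reduction in the spirit of Federer \cite{Fed}, and its last step is modelled on the Froese--Herbst proof of the absence of positive eigenvalues \cite{FH}. Adding convexity to a weight at selected scales is a familiar device; see \cite{KT}. The commutator calculation in Appendix \ref{appA} is classical; compare \cite{FI,LS}. We also use Miller's telescoping series \cite{Mil} and the conditioning argument of L\"u and Wang \cite{LW2}.

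Section \ref{s2} collects preliminary facts. Section \ref{s3} derives a local Carleman estimate from $(L_n)$, and Section \ref{s4} proves Theorem \ref{T4}. Theorem \ref{T3} is proved in Section \ref{s5}. Observability and controllability follow in Sections \ref{s6} and \ref{s7}. The appendices contain the interior estimate and the proof of Proposition \ref{opt}.

\section{Well-posedness and some preliminary results}\label{s2}

Stochastic equations are understood in the triple $H^1(G)\subset L^2(G)\subset H^1(G)'$. A weak solution is adapted, continuous in $L^2(G)$ and square integrable with values in $H^1(G)$. For instance, \eqref{gen} means that for all $\zeta\in H^1(G)$,
\[
d\int_Gz\zeta=\Big[\int_G\big(F_1\zeta-(\A\nabla z+F)\cdot\nabla\zeta\big)+\int_\Gamma F_3\zeta\Big]dt+\Big[\int_GF_2\zeta\Big]dW .
\]
Since $G$ is Lipschitz, the standard variational theory gives well-posedness and It\^o's formula for \eqref{bw}, \eqref{gen} and the adjoint equation \eqref{adj} below; see \cite{LZ,Yan}.

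In the deterministic sections, a \emph{Neumann solution} of $z_t-\nabla\cdot(A\nabla z)=f$ in $I\times(U\cap D)$ is a function such that $z,\nabla z$ are square integrable on bounded subsets, and
\[
\int_{I\times(U\cap D)}(-z\zeta_t+A\nabla z\cdot\nabla\zeta-f\zeta)=0\qquad\text{for all }\zeta\in C_c^\infty(I\times U).
\]
Stationary Neumann solutions are defined in the same way.

We need one property of a convex function $g$ on $\R^m$. Its one-sided directional derivative satisfies
\[
g(\xi+h)-g(\xi)\le g'(\xi+h;h)\le g(\xi+2h)-g(\xi+h).
\]
For fixed $\xi$, the monotone quotients $(g(\xi+se)-g(\xi))/s$ converge uniformly for $|e|=1$ as $s\downarrow0$. If $g$ is globally Lipschitz, they also converge uniformly as $s\to\infty$. Hence
\begin{equation}\label{euler}
g'(\xi+h;h)=g(\xi+h)-g(\xi)+o(|h|)
\end{equation}
as $h\to0$, and also as $|h|\to\infty$ in the globally Lipschitz case. The first assertion is the semismoothness of convex functions \cite{Mif}.

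\begin{lm}\label{defn}
There is a Lipschitz function $\gamma$ on $\R^N$, positive in $G$ and negative outside $\overline G$, such that $|\gamma|$ is comparable to $\min(1,\operatorname{dist}(\cdot,\Gamma))$ and the following hold.
\begin{enumerate}
\item For each $x_*\in\Gamma$ there is a unit vector $e_*$ such that, for a.e. $x$ near $x_*$,
\[
e_*\cdot\nabla\gamma(x)\ge c,\qquad(x-x_*)\cdot\nabla\gamma(x)=\gamma(x)+o(|x-x_*|).
\]
\item If $\lambda_k\to\infty$, every finite locally uniform limit of $\lambda_k\gamma(x_k+\cdot/\lambda_k)$ is a model function.
\end{enumerate}
\end{lm}

\begin{proof}
Take $\gamma=\sum\chi_i\gamma^i$, where $(\chi_i)$ is a finite smooth partition of unity. Here $\gamma^i=x_N-f(\bar x)$ in a boundary chart, and $\gamma^i=\pm1$ in the interior and exterior patches. Near $\Gamma$,
\[
\nabla\gamma=\sum\chi_i\nabla\gamma^i+O(|\gamma|).
\]
For a.e. $x$ near $x_*$, the vector $\nabla\gamma^i(x)$ is an inward normal, of length at least one, at a boundary point near $x_*$. So the vertical direction of any one chart at $x_*$ can serve as $e_*$. The second formula in (1) follows from \eqref{euler} and the chain rule for directional derivatives, since
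\[
D\Xi(\bar x)(\bar x-\bar x_*)=\Xi(\bar x)-\Xi(\bar x_*)+o(|x-x_*|).
\]

In (2) we have $\operatorname{dist}(x_k,\Gamma)=O(1/\lambda_k)$. Freezing the $\chi_i$ at $x_k$, and replacing $\Xi$ by its first order Taylor polynomial there, changes the rescaled functions by $o(1)$ on compact sets. What remains is a difference of convex functions whose Lipschitz constants on any fixed ball are eventually bounded independently of the ball. We conclude by passing to a subsequence.
\end{proof}

Integration along vertical segments of length $c/\lambda$ in the charts gives
\begin{equation}\label{trace}
\lambda\int_\Gamma\zeta^2\le C\int_{\{0<\lambda\gamma<1\}}(\lambda^2\zeta^2+|\nabla\zeta|^2),\qquad\zeta\in H^1(G),\quad\lambda\ge1 .
\end{equation}

The usual weights vanish on $\Gamma$ and have nonzero gradient there, which is impossible at a corner. We use weights that are only transversal to $\Gamma$.

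\begin{lm}\label{weight}
Let $A$ be a Lipschitz field of positive definite symmetric matrices near $\overline G$, and let $G_2\Subset G$ be open and nonempty. There is a smooth function $\psi$ such that $\nabla\psi\ne0$ on $\overline G\setminus G_2$, and $A\nabla\psi\cdot\nabla\gamma$ is essentially bounded below by a positive constant near $\Gamma$.
\end{lm}

\begin{proof}
For $x_*\in\Gamma$ put $|\xi|_*^2=A(x_*)^{-1}\xi\cdot\xi$ and
\[
\psi_*(x)=2r^2|e_*|_*^2-|x-x_*-re_*|_*^2 .
\]
Then $\psi_*(x_*)>0$ and $\{\psi_*\ge0\}\subset B(x_*,Cr)$. On this set, Lemma \ref{defn} gives
\[
A\nabla\psi_*\cdot\nabla\gamma=2(re_*+x_*-x)\cdot\nabla\gamma+O(r^2)\ge2cr-2\gamma-o(r).
\]
For small $r$, this is at least $cr/2$ wherever $|\gamma|\le cr/2$. Cover $\Gamma$ by finitely many sets $\{\psi_*>0\}$, and add up the smooth functions $e^{-1/\psi_*}\one_{\{\psi_*>0\}}$. The sum has the required transversality, and so has no critical point near $\Gamma$. As in \cite{FI}, perturb it inside $G$ to a Morse function, and move its finitely many critical points into $G_2$ by a compactly supported diffeomorphism of $G$.
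\end{proof}

The next lemma says that the rank drops at infinity.

\begin{lm}\label{drop}
Let $\gamma$ be a model function on $\R^n$, and let $\gamma_R=\gamma(R\,\cdot)/R$. As $R\to\infty$,
\begin{equation}\label{eulerinf}
x\cdot\nabla\gamma_R-\gamma_R\to0\quad\text{in }L^\infty_{\rm loc}(\R^n\setminus\{0\}).
\end{equation}
If $R_k,\lambda_k\to\infty$ and $x_k\to x_0\ne0$, every finite locally uniform limit of $\lambda_k\gamma_{R_k}(x_k+\cdot/\lambda_k)$ is a model function of rank at most $n-1$.
\end{lm}

\begin{proof}
The convergence \eqref{eulerinf} is \eqref{euler} at infinity. Rescaling preserves the convexity and the Lipschitz constants of the two parts of $\gamma$, so the limit is a model function. By \eqref{eulerinf}, on bounded sets the derivative of the rescaled function in the direction $x_0$ equals $\gamma_{R_k}(x_k+\cdot/\lambda_k)+o(1)=o(1)$. Hence the limit is invariant along $x_0$.
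\end{proof}

\section{A local Carleman estimate up to the boundary}\label{s3}

Let $U'\Subset U''\Subset U$ be bounded open subsets of $\R^d$. Let $\phi$ and $\varsigma$ be smooth near $\overline U$, with $\nabla\phi\ne0$ on $\overline U$. We consider a family of triples $(\lambda,\gamma,A)$. Here $\lambda\ge1$, the function $\gamma:\R^d\to\R$ is Lipschitz, and $A(t,x)$ is symmetric, elliptic, bounded and Lipschitz on $\R\times U$. All these bounds are uniform over the family, and so is the constant $c>0$ in the following hypotheses.
\begin{itemize}
\item[(H1)] $A\nabla\phi\cdot\nabla\gamma\ge c$ for all $t$ and a.e. $x\in U\cap\{|\gamma|<c\}$.
\item[(H2)] On $\R\times U$, for all $\xi\in\R^d$,
\begin{align*}
D^2\phi(A\xi,A\xi)+\varsigma A\xi\cdot\xi&\ge(c+C_A|\nabla\phi|)|\xi|^2,\\
D^2\phi(A\nabla\phi,A\nabla\phi)-\varsigma A\nabla\phi\cdot\nabla\phi&\ge(c+C_A|\nabla\phi|)|\nabla\phi|^2 .
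\end{align*}
Here $C_A=C(d)|A|_\infty|\nabla A|_\infty$ is the constant in \eqref{err}.
\item[(H3)] There is $n$ such that $(L_n)$ holds and such that, along any sequence in the family with $\lambda_k\to\infty$ and $x_k\in U$, every finite locally uniform limit of $\lambda_k\gamma_k(x_k+\cdot/\lambda_k)$ is a model function of rank at most $n$.
\end{itemize}
When $A=\mathrm{Id}$, hypothesis (H2) holds near a point, with a constant $\varsigma$, provided that at that point
\begin{equation}\label{pc}
\min_{|\xi|=1}D^2\phi(\xi,\xi)+|\nabla\phi|^{-2}D^2\phi(\nabla\phi,\nabla\phi)>0 .
\end{equation}

Put $D=\{\gamma>0\}$ and $I=(-\ell/\lambda,\ell/\lambda)$, with middle half $I'$, and set
\begin{gather*}
P=\partial_t-\nabla\cdot A\nabla,\qquad\cO=I\times(U\cap D),\qquad\cO'=I'\times(U'\cap D),\\
\Theta=\ell^{-3/2}\lambda^3t^2,\qquad\theta=e^{\lambda\phi-\Theta},\\
\en(z)=\theta^2(\lambda^2z^2+|\nabla z|^2),\qquad\varpi=\lambda+\lambda^2(1+\lambda\gamma)^{-3}.
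\end{gather*}
Note that $\lambda\le\varpi\le2\lambda^2$ in $D$.

We treat a \emph{stationary case} at the same time. There the variable $t$ is absent, $\Theta=0$, $A=\mathrm{Id}$ and $P=-\Delta-E$. The number $E$ is part of the data, with $0\le E\le C\lambda^2$. In this case we assume $\varsigma\le0$, but we require the first inequality in (H2) only for $\xi\perp\nabla\phi$.

The following interior estimate is proved in Appendix \ref{appA}. Its point is that $\varpi$ has size $\lambda^2$ at distance $1/\lambda$ from $\partial D$.

\begin{prop}\label{inter}
Assume \textup{(H1)} and \textup{(H2)}. There are $\ell_0$ and $C$ such that, for $\ell\ge\ell_0$ and $\lambda\ge C$,
\[
\int\varpi\,\en(z)\le C\int\theta^2|Pz|^2
\]
whenever $z$ has compact support in $I\times(U''\cap D)$ and $z,\nabla z,Pz\in L^2$. The same holds in the stationary case.
\end{prop}

\begin{thm}\label{local}
Assume \textup{(H1)--(H3)} and fix $\ell\ge\ell_0$. There is $C$ such that, for all data in the family with $\lambda\ge C$, every Neumann solution of $Pz=f\in L^2(\cO)$ satisfies
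\begin{equation}\label{loc}
\int_\cO\varpi\,\en(z)\le C\int_\cO\theta^2f^2+C\lambda^2\int_{\cO\setminus\cO'}\en(z).
\end{equation}
The same holds in the stationary case.
\end{thm}

\begin{proof}
\emph{Step 1: removing a layer.} Compose a fixed cutoff with $\lambda$ times the mollification of $\gamma$ at scale $1/\lambda$. Multiply the result by cutoffs for $I'\Subset I$ and $U'\Subset U''$. We obtain a function $\chi\in C_c^\infty(I\times(U''\cap D))$ that equals one on $\cO'\setminus\mathcal L$, where $\mathcal L=\cO'\cap\{\lambda\gamma<C_1\}$ for some $C_1$, and satisfies
\[
|\nabla\chi|\le C\lambda,\qquad|\chi_t|+|D^2\chi|\le C\lambda^2 .
\]
Proposition \ref{inter} for $\chi z$, together with $\varpi\le2\lambda^2$, gives
\begin{equation}\label{cut}
\int_\cO\varpi\,\en(z)\le C\int_\cO\theta^2f^2+C\lambda^2\int_{\cO\setminus\cO'}\en(z)+C\lambda^2\int_{\mathcal L}\en(z).
\end{equation}

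\emph{Step 2: blow-up in the layer.} For $(t_*,x_*)\in\mathcal L$ write $Z=(\lambda^2(t-t_*),\lambda(x-x_*))$. We claim that for every $\eps>0$ there is $k$ such that, if $\lambda\ge k$, then for all such centres and all solutions
\begin{equation}\label{claim}
\int_{\cO\cap\{|Z|<1\}}\en(z)\le\int_\cO\langle Z\rangle^{-d-4}\big(\eps\,\en(z)+k\lambda^{-2}\theta^2f^2\big).
\end{equation}
Suppose that there is a counterexample for each $k$. Express it in the variables $Z$, which we again call $(t,x)$. Divide the weight by its value at the centre, and normalize the solution $z_k$ so that the weighted integral of $z_k^2+|\nabla z_k|^2$ over the unit ball is one. The rescaled cylinders $I\times U$ exhaust $\R^{1+d}$. Along a subsequence, locally uniformly:
\begin{itemize}
\item the matrices tend to a constant matrix $A_\infty$;
\item the weights tend to $e^{\mathbf p\cdot x-\vartheta t}$, where $\mathbf p$ is a value of $\nabla\phi$ and $\vartheta\in\R$;
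\item the rescaled defining functions $\widetilde\gamma_k$ tend to a model function $\gamma_\infty$ of rank at most $n$.
\end{itemize}
By (H1), $A_\infty\mathbf p\cdot\nabla\widetilde\gamma_k\ge c/2$ on each fixed ball for large $k$. Hence the sets $D_k=\{\widetilde\gamma_k>0\}$ are locally epigraphs with uniform Lipschitz constants, and $A_\infty\mathbf p\cdot\nabla\gamma_\infty\ge c/2$.

Since \eqref{claim} fails, the sources tend to zero in $L^2_{\rm loc}$, and $\one_{D_k}(z_k,\nabla z_k)$ is bounded in $L^2_{\rm loc}$. A weak limit has the form $\one_{D_\infty}(z_\infty,\nabla z_\infty)$, where $D_\infty=\{\gamma_\infty>0\}$. The weak formulation passes to the limit, because its test functions do not depend on the domain. By lower semicontinuity,
\[
\int_{\R\times D_\infty}\langle(t,x)\rangle^{-d-4}e^{2\mathbf p\cdot x-2\vartheta t}(z_\infty^2+|\nabla z_\infty|^2)\le1/\eps .
\]
After the substitution $x=A_\infty^{1/2}\widetilde x$, statement $(L_n)$ applies to $e^{-\vartheta t}z_\infty$, with the vector $A_\infty^{1/2}\mathbf p$ and $E=-\vartheta$. Thus $z_\infty=0$. In the stationary case we apply $(L_n)$ to a time-independent solution, with $E=\lim E_k/\lambda_k^2$.

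Interior regularity now gives $z_k\to0$ strongly in $L^2_{\rm loc}(\R\times D_\infty)$. Integration along the direction $A_\infty\mathbf p$ shows that, on a fixed bounded set, the integral of $z_k^2$ over $\{0<\widetilde\gamma_k<\delta\}$ is $O(\delta)$, uniformly in $k$. Therefore $\one_{D_k}z_k\to0$ in $L^2_{\rm loc}(\R^{1+d})$. Caccioppoli's inequality holds up to the boundary for Neumann solutions, so also $\one_{D_k}\nabla z_k\to0$ in $L^2_{\rm loc}$. This contradicts the normalization and proves \eqref{claim}.

\emph{Step 3: summation.} Sum \eqref{claim} over a maximal set of centres in $\mathcal L$ that is $\frac12$-separated in the rescaled variables. At $(t,x)\in\cO$, every centre has $|Z|\ge c(\lambda\gamma(x)-C_1)$. So the sum of the kernels is at most $C(1+\lambda\gamma(x))^{-3}$, and
\[
\lambda^2\int_{\mathcal L}\en(z)\le C\eps\int_\cO\varpi\,\en(z)+Ck\int_\cO\theta^2f^2 .
\]
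Insert this into \eqref{cut} and take $\eps$ small.
\end{proof}

The induction uses Theorem \ref{local} in the form of a maximum principle.

\begin{cor}\label{max}
Assume \textup{(H1)--(H3)} for a sequence with $\lambda_k\to\infty$, where $U$ is a ball centred at $x_0$. Let $z_k$ be Neumann solutions of $Pz_k=f_k$ in $\R\times(U\cap D_k)$, and put
\[
N_k(\ell,V)=\int_{|t|<\ell/\lambda_k}\int_{V\cap D_k}e^{2\lambda_k\phi}(z_k^2+|\nabla z_k|^2).
\]
Then the following three conditions cannot all hold:
\begin{itemize}
\item[(a)] $N_k(\ell,U)\le e^{o(\lambda_k)}$ for every fixed $\ell$;
\item[(b)] $N_k(\delta,B(x_0,\delta))\ge e^{-o(\lambda_k)}$ for every fixed small $\delta>0$;
\item[(c)] $\int e^{2\lambda_k\phi}f_k^2\le e^{-c\lambda_k}$ for some $c>0$ and all large $k$.
\end{itemize}
The same is true in the stationary case, without the time integrals.
\end{cor}

\begin{proof}
For small $\eps>0$, the weight $\phi-\eps|x-x_0|^2$ still satisfies the hypotheses. Apply \eqref{loc} with this weight, taking for $U'$ the concentric ball of half the radius. By (a) and (c), the right side is at most $e^{-c'\lambda_k}$ for large $k$, with $c'>0$. By (b), the left side is at least $e^{-C\delta^2\lambda_k-o(\lambda_k)}$. This is impossible for small $\delta$.
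\end{proof}

\section{Liouville theorem for the model domains}\label{s4}

\begin{proof}[Proof of Theorem \ref{T4}]
Statement $(L_0)$ is vacuous, since a constant function cannot satisfy $\mathbf p\cdot\nabla\gamma\ge c$. Assume $(L_{n-1})$, and let $z\ne0$ be a counterexample to $(L_n)$.

We may suppose $E=0$. Indeed, we can add a space variable $x''$ and multiply $z$ by $e^{-\sqrt E x''}$ if $E>0$, or by $\cos(\sqrt{-E}x'')$ if $E<0$. The new component of $\mathbf p$ is $\sqrt E$ or $0$, respectively, and the rank is unchanged.

After a rotation, the space variables are $(x,x')\in\R^n\times\R^{d-n}$, and
\[
\gamma=\gamma(x),\qquad D=D_0\times\R^{d-n},\qquad\mathbf p=(p,p'),\qquad p\cdot\nabla\gamma\ge c .
\]
The set $D_0$ is a Lipschitz epigraph, so it is connected and unbounded. Write $\mathbf s=(t,x')$.

We shall apply Corollary \ref{max} to the functions $\gamma_{R_k}$, with $R_k\to\infty$, on balls that stay away from $\{x=0\}$. Hypothesis (H3) then holds by Lemma \ref{drop} and $(L_{n-1})$. By \eqref{eulerinf}, hypothesis (H1) holds for large $k$ if
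\begin{equation}\label{form}
\nabla_x\phi=a(x)p+b(x)x,\qquad\inf a>0,\quad\sup|b|<\infty .
\end{equation}
It also holds for sufficiently small $C^1$ perturbations of such a weight.

\smallskip
\emph{Step 1: the growth rate of $z$.} For $V\subset\R^n$ and $x\ne0$ define
\begin{gather*}
\mathfrak m(V)=\sup_{\mathbf s_0}\langle\mathbf s_0\rangle^{-m}\int_{|\mathbf s-\mathbf s_0|<1}\int_{V\cap D_0}e^{2p'\cdot x'}(z^2+|\nabla z|^2)\,dx\,d\mathbf s,\\
\Psi(x)=\inf_{\delta>0}\ \limsup_{R\to\infty}\frac1{2R}\log\mathfrak m\big(B(Rx,R\delta)\big).
\end{gather*}
The function $\Psi$ is upper semicontinuous and positively homogeneous of degree one, and it may take the value $-\infty$. The hypothesis on $z$ gives $\Psi(x)\le-p\cdot x$. Moreover $\Psi(-p)=-\infty$, since $B(-Rp,R\delta)$ misses $D_0$ for small $\delta$ and large $R$.

We claim the following.
\begin{itemize}
\item[$(*)$] Suppose that $\phi(x)+p'\cdot x'$ satisfies \eqref{pc} at $(x_0,0)$, with $x_0\ne0$, and satisfies (H1) near that point for $\gamma_R$ with $R$ large. Then $\Psi+\phi$ has no finite local maximum at $x_0$.
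\end{itemize}
Suppose it has one, with value $\mu$. Choose $R_k\to\infty$, $\delta_k\to0$ and $\mathbf s_k=(t_k,x_k')$ such that the expression defining $\mathfrak m(B(R_kx_0,R_k\delta_k))$, evaluated at $\mathbf s_0=\mathbf s_k$, is at least $e^{2R_k\Psi(x_0)-o(R_k)}$. Take $\lambda_k=R_k$ and
\[
z_k(t,x,x')=\langle\mathbf s_k\rangle^{-m/2}e^{p'\cdot x_k'-R_k\mu}\,z(t_k+R_k^2t,\ R_kx,\ x_k'+R_kx').
\]
Conditions (b) and (c) of Corollary \ref{max} hold at $(x_0,0)$, with $f_k=0$.

To check (a), note that the original variable $\mathbf s$ ranges over a set $\{|\mathbf s-\mathbf s_k|\le CR_k\}$. This set is covered by polynomially many unit balls, on which $\langle\mathbf s\rangle\le CR_k\langle\mathbf s_k\rangle$. On a small closed ball about $x_0$ we have $\Psi+\phi\le\mu$. For each $\eps>0$, a finite covering of that ball and the definition of $\Psi$ therefore give $N_k(\ell,U)\le e^{\eps R_k}$ for large $k$. So (a) holds as well, and this contradiction proves $(*)$.

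\smallskip
\emph{Step 2: decay in every direction of $x$.} We show that $\Psi\le-|p|$ on the unit sphere. We may assume that $\Psi\not\equiv-\infty$. Then
\[
b(a)=-\max_{|x|=1}\big(\Psi(x)+a\,p\cdot x\big)
\]
is finite and continuous in $a$, and $b(1)\ge0$. Suppose that $a>0$ and $b(a)\ge0$. The function $\phi_0=a\,p\cdot x+b(a)|x|$ is convex, and $\Psi+\phi_0\le0$. We claim that the nonempty cone
\[
\mathcal Z=\{x\ne0:\ \Psi(x)+\phi_0(x)=0\}
\]
is the ray through $p$.

If it is not, choose a unit vector $x_0\in\mathcal Z$ at which $h(x)=-p\cdot x/|x|$ is maximal on $\mathcal Z$. Since $-p\notin\mathcal Z$, the vector $x_0$ is not parallel to $p$. Hence
\[
\nabla\phi_0(x_0)\cdot\nabla h(x_0)=-a\big(|p|^2-(p\cdot x_0)^2\big)\ne0 .
\]
Put $g=e^{\alpha h}-|x-x_0|^4$, regarded as a function on $\R^d$. For $\alpha$ large,
\[
\min_{|\xi|=1}D^2g(\xi,\xi)+|X|^{-2}D^2g(X,X)>0
\]
for $x$ near $x_0$ and $X$ near $(\nabla\phi_0(x_0),p')$. Since $D^2\phi_0\ge0$, the weight $\phi_0+\eps g+p'\cdot x'$ satisfies \eqref{pc} on a fixed closed ball about $x_0$, for all small $\eps>0$. It satisfies (H1) there by \eqref{form}.

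Let $x_\eps$ maximize $\Psi+\phi_0+\eps g$ on that ball. Comparison with $x_0$ gives $g(x_\eps)\ge g(x_0)$ and $(\Psi+\phi_0)(x_\eps)\to0$. Every limit point of $x_\eps$ thus lies in $\mathcal Z\cap\{g\ge g(x_0)\}=\{x_0\}$. So $x_\eps$ is an interior point for small $\eps$, contrary to $(*)$. The claim follows.

The claim has two consequences. First, $b(a)=-\Psi(p/|p|)-a|p|$. Second, $\Psi+\phi_0$ has a negative upper bound on the hemisphere $\{|x|=1,\ p\cdot x\le0\}$, so that $b(a')\ge b(a)$ for $a'$ slightly below $a$. By continuity, $b\ge0$ on all of $(0,1]$. Letting $a\to0$ in the first consequence gives $b(0)=-\Psi(p/|p|)\ge|p|$, as required.

It follows that $\mathfrak m(\{R\le|x|\le2R\})\le Ce^{-|p|R}$. Hence, for some $s>0$ and $m_1>0$, the function $w=e^{p'\cdot x'}z$ satisfies
\begin{equation}\label{decay}
\langle\mathbf s\rangle^{-m_1}e^{s|x|}(|w|+|\nabla w|)\in L^2(\R\times D).
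\end{equation}

\smallskip
\emph{Step 3: approximate eigenfunctions.} Let $H\ge0$ be the self-adjoint Neumann realization of $-\Delta$ in $L^2(D_0)$. Then
\[
\mathcal Pw=0,\qquad\mathcal P=\partial_t-(\nabla_{x'}-p')^2+H .
\]
For $L\ge1$ put $\chi_L=\langle\mathbf s/L\rangle^{-m_1}$, $w_L=\chi_Lw$ and $f_L=\mathcal Pw_L$. We have
\[
|f_L|\le CL^{-1}\chi_L(|w|+|\nabla w|).
\]
Testing the equation with $\chi_L^2w$ gives $\|\chi_L\nabla w\|\le C\|w_L\|$. Moreover $\|w_L\|\ge\|w_1\|>0$. With \eqref{decay}, we obtain
\[
L^2\|f_L\|^2+L^{-2m_1}\big(\|e^{s|x|}w_L\|^2+\|e^{s|x|}f_L\|^2\big)\le C\|w_L\|^2 .
\]

The Fourier transform in $\mathbf s$ turns $\mathcal P$ into $H-\kappa$. At the frequency $(\eta,\xi)$ we have $\kappa=-i\eta+(i\xi-p')^2$, so $\operatorname{Re}\kappa\le|p'|^2$. By Plancherel's theorem, at some frequency the normalized transform $\varphi$ of $w_L$ lies in the domain of $H$ and satisfies $e^{s|x|}\nabla\varphi\in L^2$ and
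\[
\|\varphi\|=1,\qquad\|(H-\kappa)\varphi\|\le C/L,\qquad\|e^{s|x|}\varphi\|+\|e^{s|x|}(H-\kappa)\varphi\|\le CL^{m_1}.
\]
Since $H\ge0$ is self-adjoint, $\operatorname{dist}(\kappa,[0,\infty))\le C/L$. The same bounds therefore hold with $\kappa$ replaced by $E=(\operatorname{Re}\kappa)_+$. H\"older's inequality gives, for $0<\delta<s$,
\[
\|e^{\delta|x|}(H-E)\varphi\|\le CL^{-1+(1+m_1)\delta/s}.
\]
Fix $\delta$ so small that the exponent is negative. Let $L\to\infty$, and take real or imaginary parts. We obtain real functions $\varphi_k$ with $e^{\delta|x|}(|\varphi_k|+|\nabla\varphi_k|)\in L^2(D_0)$, and numbers $E_k\in[0,|p'|^2]$, such that
\begin{equation}\label{quasi}
\|\varphi_k\|=1,\qquad\|e^{\delta|x|}(H-E_k)\varphi_k\|\to0 .
\end{equation}
In particular, $(\varphi_k)$ is bounded in $H^1(D_0)$.

\smallskip
\emph{Step 4: no such sequence exists.} Let $\varrho(x)=|x|+a\,p\cdot x$. For $\vartheta\in[0,1]$ put
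\[
\phi^\vartheta=\vartheta\varrho+2(1-\vartheta)\sqrt\varrho .
\]
When $a=0$ this is a radial function $g(r)$, with $g'>0$ and $g''\ge-g'/(2r)$. Take $\varsigma=-3g'/(4r)$. The left side of the first inequality in (H2) equals $g'|\xi|^2/(4r)$ for $\xi\perp x$. The left side of the second is at least $(g')^3/(4r)$. So the stationary form of (H2) holds on $\{1/2\le|x|\le4\}$, uniformly in $\vartheta$. Fix $a>0$ so small that this remains true and $a|p|\le1/2$. The weights $\phi^\vartheta$ then also satisfy \eqref{form}.

Set $\Phi_k=\frac\delta4\varrho+2S_k\sqrt\varrho$. Since $\frac32\Phi_k\le\delta|x|+CS_k^2$, by \eqref{quasi} we can let $S_k\to\infty$ so slowly that, for large $k$,
\begin{equation}\label{src}
\|e^{3\Phi_k/2}(H-E_k)\varphi_k\|\le1 .
\end{equation}
Let $V_0=\{|x|<2\}$ and $V_j=\{2^j\le|x|<2^{j+1}\}$ for $j\ge1$. Define
\[
\mu_k=\max_{j\ge0}\int_{V_j\cap D_0}e^{2\Phi_k}(\varphi_k^2+|\nabla\varphi_k|^2).
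\]
The integrals tend to zero as $j\to\infty$, so the maximum is attained at some $j_k$. Put $R_k=2^{j_k}$. Since $\|\varphi_k\|=1$ and $\Phi_k\ge\delta|x|/8$, we have $\mu_k\ge c$.

Suppose that $R_k\to\infty$ along a subsequence. With $\lambda_k=\frac\delta4R_k+S_k\sqrt{R_k}$ we have $\Phi_k(R_k\,\cdot)=\lambda_k\phi^{\vartheta_k}$, and we may assume that $\vartheta_k\to\vartheta$. The functions $z_k=\mu_k^{-1/2}\varphi_k(R_k\,\cdot)$ are stationary Neumann solutions with parameter $R_k^2E_k\le C\lambda_k^2$.

We check the conditions of Corollary \ref{max} for $\phi^\vartheta$. Powers of $R_k$, and the replacement of $\vartheta_k$ by $\vartheta$, produce only factors $e^{o(\lambda_k)}$. Normalize the measures
\[
e^{2\lambda_k\phi^{\vartheta_k}}(z_k^2+|\nabla z_k|^2)\one_{\{\gamma_{R_k}>0\}}\,dx
\]
to probability measures on $\{1\le|x|\le2\}$, and choose $x_0$ in the support of a weak limit. Then (b) holds along a subsequence. Condition (a) holds on a small ball about $x_0$ by the maximality of $j_k$. Condition (c) follows from \eqref{src}, since $\Phi_k(R_k\,\cdot)\ge c\lambda_k$ on that ball. This is a contradiction.

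Hence $2R_k\le R$ for some fixed $R$, and
\[
\mu_k\le C\exp\big(4S_k\sqrt{3R/2}\big).
\]
If $2^j\ge4R$, then $2\Phi_k\ge\delta2^{j-2}+4S_k\sqrt{2R}$ on $V_j$. Summing over these $j$ and using $S_k\to\infty$, we find that $\varphi_k\to0$ in $L^2(D_0\cap\{|x|>8R\})$. By Rellich's theorem, a subsequence converges in $L^2(D_0)$ to a function of norm one. This function solves $\Delta\varphi+E\varphi=0$ in $D_0$ for some $E$, and it vanishes for $|x|>8R$. That is impossible, since $\varphi$ is real analytic and $D_0$ is connected and unbounded. Statement $(L_n)$ follows.
\end{proof}

\section{Carleman estimate for forward stochastic parabolic equations}\label{s5}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step 1: the weights.} Extend $\A$ in $x$ by a fixed bounded linear extension operator. On a fixed compact neighbourhood of $\overline G$, the fields $\A(\omega,t,\cdot)$ are uniformly elliptic, bounded and Lipschitz. Hence they lie in a set $\mathcal K$ of such fields that is compact for the uniform norm.

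Fix a nonempty open set $G_2\Subset G_1$, and let $\gamma$ be given by Lemma \ref{defn}. The transversality in Lemma \ref{weight} is an open condition on $A$. So $\mathcal K$ is covered by finitely many balls $B(A_i,\eps_i)$, each with a function $\psi_i$ that is uniformly transversal for all fields in $B(A_i,2\eps_i)$.

Let $U$ be a small neighbourhood of $\overline G$ with $\overline{G_2}$ removed, and let $U'\Subset U$ contain $\overline G\setminus G_1$. Put $\phi_i=e^{\mu\psi_i}$ and $\varsigma_i=\Lambda\mu e^{\mu\psi_i}$. Since
\[
D^2\phi_i=\mu e^{\mu\psi_i}(\mu\nabla\psi_i\otimes\nabla\psi_i+D^2\psi_i),
\]
the first inequality in (H2) holds for $\Lambda$ large, independently of $\mu\ge1$. The second then holds for $\mu$ large. Hypothesis (H3) follows from Lemma \ref{defn} and Theorem \ref{T4}. Thus, for each $i$, estimate \eqref{loc} holds uniformly for all fields $A(t,x)$ that have the same bounds as $\A$ and take their values in $B(A_i,2\eps_i)$.

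Let $\iota$ be the first index with $\A(t_0,\cdot)\in B(A_\iota,\eps_\iota)$. It is $\F_{t_0}$-measurable. For large $\lambda$, we have $\A(t,\cdot)\in B(A_\iota,2\eps_\iota)$ for all $t\in\overline I$. We extend this field constantly in time on either side of $I$. Then \eqref{loc}, translated in time, is available for almost every $\omega$ with the same constant.

\emph{Step 2: the sources.} Let $z_2$ solve \eqref{gen} with $z_2(t_0)=0$ and with the term $\Lambda_1\lambda^2z_2\,dt$ added to the left side. Apply It\^o's formula to $\|\theta z_2\|^2$. We have $|\nabla\theta|\le C\lambda\theta$ and $|\theta_t|\le2\lambda^2\theta$. By \eqref{trace}, for every $\eps>0$,
\[
\int_\Gamma\theta^2|F_3z_2|\le\eps\int_G\en(z_2)+C_\eps\lambda^{-1}\int_\Gamma\theta^2F_3^2 .
\]
For a large fixed $\Lambda_1$, Young's inequality therefore gives
\begin{equation}\label{z2}
\lambda^2\,\E\int_{I\times G}\en(z_2)\le C\,\E\int_{I\times G}\theta^2\big(F_1^2+\lambda^2|F|^2+\lambda^2F_2^2\big)+C\lambda\,\E\int_{I\times\Gamma}\theta^2F_3^2 .
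\end{equation}
Almost surely, $z_1=z-z_2$ is a Neumann solution of
\[
\partial_tz_1-\nabla\cdot(\A\nabla z_1)=\Lambda_1\lambda^2z_2 .
\]
Apply \eqref{loc} to $z_1$. Since $\varpi\le2\lambda^2$ and $(I\times G)\setminus\cO'\subset\mathcal R$, we obtain
\[
\int_{I\times G}\varpi\,\en(z)\le C\lambda^2\int_{\mathcal R}\en(z)+C\lambda^2\int_{I\times G}\en(z_2).
\]
Take expectations and use \eqref{z2}. The bulk terms on the left of \eqref{carl} are controlled because $\varpi\ge\lambda$. The boundary term is controlled by \eqref{trace} applied to $\theta z$, because $\varpi\ge\lambda^2/8$ on $\{0<\lambda\gamma<1\}$.
\end{proof}

\section{Observability inequality for the adjoint equation}\label{s6}

The adjoint of \eqref{bw} is
\begin{equation}\label{adj}
\begin{cases}
dz-\nabla\cdot(\A\nabla z)\,dt=[-a_1z+\nabla\cdot(zB)]\,dt-a_2z\,dW&\text{in }(t_*,T)\times G,\\
\partial_\nu^\A z+\beta z+zB\cdot\nu=0&\text{on }(t_*,T)\times\Gamma,
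\end{cases}
\end{equation}
with $z(t_*)\in L^2_{\F_{t_*}}(\Omega;L^2(G))$. Put
\[
M_0=1+|a_1|_\infty^{2/3}+|a_2|_\infty^2+|B|_\infty^2+|\beta|_\infty .
\]

\begin{thm}\label{obs}
Assume \textup{(G)} and \textup{(A)}. There are constants $C_1,C_2,C_3$ such that, if $\lambda\ge C_3M_0$, $T'=C_2/\lambda$ and $0\le t_*\le T-T'$, every solution of \eqref{adj} satisfies
\[
\E\|z(t_*+T')\|^2\le e^{C_1\lambda}\,\E\int_{t_*}^{t_*+T'}\!\!\int_{G_0}z^2 .
\]
\end{thm}

\begin{proof}
Fix $\ell\ge\ell_0$ with $\sqrt\ell\ge16+4\max_i|\phi_i|_\infty$, and let $I=(t_0,t_0+2\ell/\lambda)\subset(t_*,T)$. Use \eqref{carl} with
\[
F_1=-a_1z,\qquad F=zB,\qquad F_2=-a_2z,\qquad F_3=-\beta z .
\]
If $C_3$ is large, all four sources are absorbed by the left side. In particular, $C\lambda|\beta|_\infty^2\le\lambda^3$. Hence
\begin{equation}\label{abs}
\lambda^3\,\E\int_{I\times G}\theta^2z^2\le C\lambda^4\,\E\int_{\mathcal R}\theta^2(z^2+|\nabla z|^2).
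\end{equation}

Write $\mathcal E(t)=\E\|z(t)\|^2$. It\^o's formula and \eqref{trace} give
\[
\mathcal E'+c_0\,\E\|\nabla z\|^2\le C\big(1+|a_1|_\infty+|a_2|_\infty^2+|B|_\infty^2+|\beta|_\infty^2\big)\mathcal E\le\frac{\lambda^2}{2\ell}\,\mathcal E,
\]
again for $C_3$ large. Therefore $\mathcal E(t)\le e^\lambda\mathcal E(s)$ for $s\le t$ in $\overline I$, and $\E\int_I\|z\|_{H^1}^2\le Ce^\lambda\mathcal E(t_0)$. The same computation with a cutoff supported in $I\times G_0$ gives
\[
\E\int_{I'\times G_1}|\nabla z|^2\le C\lambda^2\,\E\int_{I\times G_0}z^2 .
\]
We have $\theta^2\le e^{C\lambda}$ everywhere, $\theta^2\ge e^{-2\lambda}$ for $|t-\bar t|\le1/\lambda$, and $\theta^2\le e^{-8\lambda}$ for $t\in I\setminus I'$. So \eqref{abs} implies
\[
e^{-3\lambda}\mathcal E(t_0+2\ell/\lambda)\le e^{C\lambda}\,\E\int_{I\times G_0}z^2+C\lambda^4e^{-7\lambda}\mathcal E(t_0).
\]
After enlarging $C_3$, we obtain for all $\lambda\ge C_3M_0$
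\begin{equation}\label{interp}
\mathcal E(t_0+2\ell/\lambda)\le e^{C_1\lambda}\,\E\int_{I\times G_0}z^2+e^{-\lambda}\mathcal E(t_0).
\end{equation}

Now set $\lambda_j=\lambda(1+1/C_1)^j$ and $s_j=t_*+\sum_{i\ge j}2\ell/\lambda_i$. Then $s_0=t_*+C_2/\lambda$ with $C_2=2\ell(1+C_1)$, and \eqref{interp} gives
\[
e^{-C_1\lambda_j}\mathcal E(s_j)-e^{-C_1\lambda_{j+1}}\mathcal E(s_{j+1})\le\E\int_{s_{j+1}}^{s_j}\!\int_{G_0}z^2 .
\]
Summing over $j\ge0$ completes the proof.
\end{proof}

\section{Null controllability results}\label{s7}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\lambda=CM$ with $C$ large, so that $T'\le T$, and let $t_*=T-T'$. For solutions of \eqref{bw} and \eqref{adj}, It\^o's formula gives
\begin{equation}\label{dual}
\E\int_Gy_Tz(T)-\E\int_Gy(t_*)z(t_*)=\E\int_{t_*}^T\!\int_{G_0}uz .
\end{equation}
By Theorem \ref{obs}, the map $z|_{(t_*,T)\times G_0}\mapsto\E\int_Gy_Tz(T)$ is a well-defined linear functional on a subspace of $L^2_\F(t_*,T;L^2(G_0))$. Its squared norm is at most $e^{C_1\lambda}\E\|y_T\|^2$. Let $u$ be its Riesz representative in the closure of that subspace. Then \eqref{dual} forces $y(t_*)=0$. Extend $u$ by zero to $(0,t_*)$. By uniqueness, $(y,Y)=(0,0)$ on that interval.
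\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We follow the conditioning method of \cite{LW2}. We give its variational form, because our principal part and boundary condition are random.

Take $\lambda=CK$ with $C$ large, so that $T'\le T$. Let $\mathcal L(t):H^1(G)\to H^1(G)'$ be the drift operator in \eqref{fw}, including the Robin term. For fixed $\omega$, consider
\[
\widetilde y_t=\mathcal L\widetilde y+\one_{G_0}\widetilde u\quad\text{on }(0,T'),\qquad\widetilde y(0)=y_0 .
\]
After time reversal, this is \eqref{bw} with deterministic coefficients and $a_2=0$. Theorem \ref{obs} for deterministic solutions, and the preceding duality argument, give a control with $\widetilde y(T')=0$ whose squared norm is at most $e^{C\lambda}\|y_0\|^2$.

Choose the control of least norm. If $\widetilde y(T')=g+S\widetilde u$, where $g$ is the uncontrolled final state, this control equals
\[
-\lim_{\eps\to0}S^*(SS^*+\eps)^{-1}g .
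\]
So it is $\F_T$-measurable. Extend $\widetilde y$ and $\widetilde u$ by zero after $T'$. The growth rate in the energy inequality is at most $C\lambda^2$, and $T'=C_2/\lambda$. Hence, almost surely,
\begin{equation}\label{path}
\int_0^T\big(\|\widetilde u\|^2+\|\widetilde y\|_{H^1}^2\big)dt\le e^{CK}\|y_0\|^2 .
\end{equation}

Let $y(t)=\E[\widetilde y(t)\,|\,\F_t]$ and $u(t)=\E[\widetilde u(t)\,|\,\F_t]$, taken as optional projections. Then $y(0)=y_0$ and $y(T)=0$. By Jensen's inequality, \eqref{path} holds in expectation for $(u,y)$. Since $\mathcal L(t)$ is $\F_t$-measurable, we have $\E[\mathcal L\widetilde y(t)\,|\,\F_t]=\mathcal Ly(t)$ for a.e. $t$. By the tower property,
\[
y(t)-y_0-\int_0^t(\mathcal Ly+\one_{G_0}u)\,ds
\]
is a square integrable martingale in $H^1(G)'$. It therefore equals $\int_0^tY\,dW$ for some $Y\in L^2_\F(0,T;H^1(G)')$.

Let $\Pi_j$ be the projection onto the first $j$ eigenfunctions of the Neumann Laplacian on $G$. It is a contraction of $H^1(G)$. It\^o's formula for $\|\Pi_jy\|^2$ gives
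\[
\E\int_0^T\|\Pi_jY\|^2dt=-\|\Pi_jy_0\|^2-2\,\E\int_0^T\langle\mathcal Ly+\one_{G_0}u,\Pi_jy\rangle\,dt\le e^{CK}\|y_0\|^2,
\]
because the norm of $\mathcal L$ is at most $CK^2$. Letting $j\to\infty$, we get $Y\in L^2_\F(0,T;L^2(G))$ with the same bound. By the variational It\^o theorem, $y$ has a version that is continuous in $L^2(G)$. Finally, set
\[
v=Y-a_2y-B_2\cdot\nabla y .
\]
Then $y$ solves \eqref{fw}, and \eqref{cost1} holds.
\end{proof}

\appendix
\section{Proof of Proposition \ref{inter}}\label{appA}

Since $A$ is Lipschitz, interior regularity and density allow us to take $z$ smooth.

\emph{Step 1: a bounded correction of the weight.} Let $\alpha\ge1$ and $j_0$ be parameters. For the integers $j\ge j_0$ with $2^j\le\sqrt\lambda$, put $s_j=2^j/\lambda$. Let $\gamma_j$ be the mollification of $\gamma$ at scale $s_j$, with a nonnegative kernel. Then $|\gamma_j-\gamma|\le Cs_j$ and $|D^i\gamma_j|\le Cs_j^{1-i}$ for $i=1,2,3$. Define
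\begin{gather*}
h_j=2^{-j}e^{-\alpha\gamma_j/s_j},\qquad q_j=s_j^{-2}h_j,\\
\Phi=\lambda\phi+\sum_jh_j,\qquad q=\lambda+\sum_jq_j,\qquad\widetilde\varsigma=\lambda\varsigma+\Lambda\alpha\sum_jq_j .
\end{gather*}
We choose $\Lambda$ first and $\alpha$ second. After that, $\eps$ denotes quantities that can be made arbitrarily small by taking $j_0$, $\ell$ and $\lambda$ large.

In $D$ we have $h_j\le C_\alpha2^{-j}$. Hence, in $U\cap D$,
\begin{equation}\label{sizes}
\begin{gathered}
|\Phi-\lambda\phi|\le\eps,\qquad|\nabla\Phi-\lambda\nabla\phi|\le\eps\lambda,\qquad q\le\eps\lambda^2,\\
|D^2\Phi|+|\widetilde\varsigma|\le C_\alpha q,\qquad|D^3\Phi|+|\nabla\widetilde\varsigma|\le\eps\lambda q .
\end{gathered}
\end{equation}
Also $|\Theta'|\le\eps\lambda^2$ and $|\Theta''|\le\eps\lambda^3$ on $I$. Once $\alpha$ and $j_0$ are fixed, we have for large $\lambda$
\begin{equation}\label{qlow}
q\ge c\,\varpi .
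\end{equation}
Indeed, if $\lambda\gamma\ge\lambda^{1/3}$, then $\varpi\le2\lambda$. Otherwise, the least $j\ge j_0$ with $2^j\ge\lambda\gamma$ occurs in the sum, and $q_j\ge c\lambda^2(1+\lambda\gamma)^{-3}$ for that $j$.

\emph{Step 2: the commutator.} Put $w=e^{\Phi-\Theta}z$, $X=A\nabla\Phi$ and $g=X\cdot\nabla\Phi$. Let $V=-\Theta'$ in the parabolic case and $V=E$ in the stationary case. With $\rho=\operatorname{tr}(AD^2\Phi)+2\widetilde\varsigma$, we have
\begin{equation}\label{conj}
e^{\Phi-\Theta}Pz+(\rho-\nabla\cdot X)w=P_1w+P_2w,
\end{equation}
where
\[
P_1w=-\nabla\cdot(A\nabla w)-(g+V)w,\qquad P_2w=w_t+2X\cdot\nabla w+\rho w .
\]
Integration by parts gives, with summation over repeated indices,
\begin{align*}
2\int P_1w\,P_2w={}&\int\Big[4A^{ik}\partial_iw\,\partial_kX^l\,\partial_lw-(A_t+2X\cdot\nabla A)\nabla w\cdot\nabla w\Big]\\
&+\int\big[(g+V)_t+2X\cdot\nabla g\big]w^2+2\int wA\nabla w\cdot\nabla\rho\\
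&+2\int(\rho-\nabla\cdot X)\big[A\nabla w\cdot\nabla w-(g+V)w^2\big].
\end{align*}
Separating the terms that contain a derivative of $A$, $V$ or $\rho$, we get
\begin{equation}\label{comm}
2\int P_1w\,P_2w=4\int\big[\mathcal Q_1(\nabla w)+\mathcal Q_0w^2\big]+\int\mathrm{Err},
\end{equation}
where
\[
\mathcal Q_1(\xi)=D^2\Phi(A\xi,A\xi)+\widetilde\varsigma A\xi\cdot\xi,\qquad\mathcal Q_0=D^2\Phi(X,X)-\widetilde\varsigma(g+V).
\]
By \eqref{sizes}, for a suitable dimensional constant in the definition of $C_A$,
\begin{equation}\label{err}
|\mathrm{Err}|\le C_A\lambda|\nabla\phi|\big(|\nabla w|^2+\lambda^2|\nabla\phi|^2w^2\big)+\eps q\big(|\nabla w|^2+\lambda^2w^2\big).
\end{equation}
Here the term containing both $V$ and $\nabla A$ is small in the parabolic case and absent in the stationary case.

\emph{Step 3: positivity.} We have
\[
D^2h_j=q_j\big(\alpha^2\nabla\gamma_j\otimes\nabla\gamma_j+O(\alpha)\big).
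\]
So if $\Lambda$ is large, independently of $\alpha$, the $j$-th terms of $D^2\Phi$ and $\widetilde\varsigma$ contribute at least $q_j|\xi|^2$ to $\mathcal Q_1(\xi)$.

Let $c_*$ be the constant in (H1). On $U''\cap\{0<\gamma<c_*/2\}$, that hypothesis and \eqref{sizes} give $X\cdot\nabla\gamma_j\ge c_*\lambda/2$. Since $|g+V|\le C\lambda^2$, the $j$-th terms contribute to $\mathcal Q_0$ at least
\[
q_j\lambda^2(c_*^2\alpha^2/4-C\Lambda\alpha)\ge q_j\lambda^2
\]
for $\alpha$ large. Where $\gamma\ge c_*/2$, we have $\sum_jq_j\le C_\alpha\lambda^2e^{-c\sqrt\lambda}\le\eps\lambda$, so these terms are negligible there.

In the parabolic case, (H2) and \eqref{sizes} show that the terms $\lambda D^2\phi$ and $\lambda\varsigma$ dominate the first part of \eqref{err}, with a margin $c\lambda(|\nabla w|^2+\lambda^2w^2)$.

In the stationary case, the additional term $-\lambda\varsigma E$ in $\mathcal Q_0$ is nonnegative. Positivity on $\nabla\phi^\perp$ and \eqref{sizes} give
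\[
\lambda D^2\phi(\xi,\xi)+\lambda\varsigma|\xi|^2\ge c\lambda|\xi|^2-C\lambda^{-1}(X\cdot\xi)^2 .
\]
The last term is compensated by
\[
|P_2w|^2\ge2(X\cdot\nabla w)^2-\rho^2w^2,\qquad\rho^2\le\eps\lambda^2q .
\]

In both cases, \eqref{comm} yields
\[
\int|P_1w+P_2w|^2\ge c\int q(|\nabla w|^2+\lambda^2w^2).
\]
Since $(\rho-\nabla\cdot X)^2\le\eps\lambda^2q$, the extra term in \eqref{conj} is absorbed. Finally, $|\nabla w|^2+\lambda^2w^2$ is comparable to $\en(z)$ by \eqref{sizes}. The proposition now follows from \eqref{qlow}. \qed

\section{Proof of Proposition \ref{opt}}

Let $\varphi$ be the principal eigenfunction of
\[
\Delta\varphi=\kappa\varphi\quad\text{in }G,\qquad\partial_\nu\varphi=b\varphi\quad\text{on }\Gamma,\qquad\|\varphi\|=1,
\]
and let $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$. The function $e^{-\eps bd_\Gamma}$ has trace one and squared norm at most $C/(\eps b)$. Its Rayleigh quotient gives $\kappa\ge(c\eps-\eps^2)b^2$. Thus $\kappa\ge cb^2$.

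Next we use an Agmon estimate. The function $\zeta=e^{\sqrt\kappa\,d_\Gamma/2}-1$ vanishes on $\Gamma$. Testing the equation with $\zeta^2\varphi$ gives
\[
\kappa\int_G\zeta^2\varphi^2\le\int_G|\nabla\zeta|^2\varphi^2=\frac\kappa4\int_G(\zeta+1)^2\varphi^2\le\frac\kappa2\int_G\zeta^2\varphi^2+\frac\kappa2 .
\]
Hence $\|\zeta\varphi\|\le1$. Since $G_0\Subset G$, it follows that $\|\varphi\|_{L^2(G_0)}\le e^{-cb}$ for large $b$.

Take $y_0=\varphi$ in \eqref{fw}. The function $h(t)=\E\int_Gy(t)\varphi$ satisfies
\[
h'=\kappa h+\E\int_{G_0}u\varphi,\qquad h(0)=1 .
\]
If $h(T)=0$, the Cauchy--Schwarz inequality gives
\[
1=\Big|\E\int_0^Te^{-\kappa t}\int_{G_0}u\varphi\,dx\,dt\Big|^2\le\frac{e^{-2cb}}{2\kappa}\,\E\int_0^T\|u\|^2dt .
\]
For \eqref{bw}, take $y_T=\varphi$ and apply the same argument to $t\mapsto\E\int_Gy(T-t)\varphi$. \qed

\end{document}
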